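\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\uo}{u^\circ}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fm}{F_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Si}{Si}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Risk Bounds for Scale Mixture Models\\ via Direct Estimation of the Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

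\begin{abstract}
We give a short proof of the error bounds of Belomestny, Morozova and Panov for the Mellin -- Stieltjes estimator of a distribution function in a scale mixture model. The bias is the error of a Fej\'er mean, and we bound it directly, without their Berry -- Esseen inequality. The bounds involve a parameter \(b>2/\pi\) and a point \(x_0\), which is asserted to be independent of the truncation level. We prove this assertion in full for the expected pointwise error. For the almost sure bound we prove it when \(b\ge\sqrt{1+\pi^{-2}}\). For smaller \(b\) we show that it is false, and prove the same bound with \(x_0\) depending on the truncation level.
\end{abstract}

\section{Introduction}

This paper concerns the scale mixture model
\[
X=Y\eta ,
\]
in which the factors are independent and almost surely positive. The distribution function \(G\) of \(\eta\) is known. The distribution function \(F\) of \(Y\) has to be recovered from independent copies \(X_1,\dots,X_n\) of \(X\), whose distribution function we denote by \(\Fm\). The classical instance is multiplicative censoring, where \(\eta\) is uniform \citep{Vardi}.

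When densities exist, estimators based on the Mellin transform were studied by \citet{BG}, \citet{BCJ} and, for unknown \(G\), by \citet{JS}. In the additive model, \citet{MMB} bound the bias of a related estimator by the local oscillation of an arbitrary distribution function. Our starting point is the work of \citet{BMP}, referred to below as BMP. They construct an estimator \(\widehat F\) from the Mellin -- Stieltjes transform
\[
\M[F](z):=\int_0^\infty x^{z-1}\,dF(x),
\]
taken on the segment \(z=\uo+\ii v\), \(|v|\le T\). Their main results, Theorems~4.1 and~4.2, bound the errors
\[
\RR(\widehat F;\uo,x):=x^{\uo-1}\bigl|F(x)-\widehat F(x)\bigr|,
\qquad
\RR^*(\widehat F;\uo,x):=\E\bigl[\RR(\widehat F;\uo,x)^2\bigr].
\]
Their proof, the only one known to us, passes through an inversion theorem for Stieltjes transforms and a Berry -- Esseen inequality for Mellin transforms. The bias is smoothed a second time, the result is bounded from below near a point \(x_0\) where the bias is extremal, and the tails of the kernel are absorbed into the left-hand side.

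We replace this chain by one use of the triangle inequality. The Fej\'er kernel behind \(\widehat F\) is awkward only because it has no first moment, so we compare it with a kernel that has one (Lemma~\ref{lemJ}). The variance is handled by the Plancherel identity. This gives both bounds with their original constants and with a point \(x_0\) that may depend on \(T\).

The theorems of BMP also assert that \(x_0\) does not depend on \(T\). Their argument does not show this, since its \(x_0\) maximises a bias which changes with \(T\). A second direct estimate (Lemma~\ref{lemB}) and an example settle the matter. The answer depends on the free parameter \(b>2/\pi\) of the theorems and on
\[
b_*:=\sqrt{1+\pi^{-2}}=1.049\ldots
\]
We prove their Theorem~4.2 as stated for all \(b\), and their Theorem~4.1 as stated for \(b\ge b_*\). \emph{For \(b<b_*\) their Theorem~4.1 is false as stated}, so the dependence of \(x_0\) on \(T\) that we allow in this range cannot be removed.

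The tools are classical. Lemma~\ref{lemJ} adapts Jackson's argument from approximation theory; smoothing inequalities with a remainder of concentration type go back to \citet{Fainleib}. Lemma~\ref{lemB} uses Beurling's majorant of the unit step, in the way \citet{Prawitz} and \citet{Vaaler} treat Esseen's inequality, and a variant of F.~Riesz's rising sun argument. The few properties of the majorant that we need are proved here. Related majorants are applied to Laplace and Mellin inversion by \citet{GV} and \citet{CH}; the latter also show sharpness by concentrating mass near a lattice, as our example does. Bounding the variance through the Plancherel identity is standard in deconvolution, see \citet{Meister}.

Section~\ref{secE} recalls the estimator and identifies its bias. Section~\ref{secB} states the two bounds for the bias, and Section~\ref{secM} the main theorems. Section~\ref{secR} records the resulting rate, and Section~\ref{secX} shows that the threshold \(b_*\) is exact. The proofs are in Appendix~\ref{App}.

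\section{Estimation procedure}\label{secE}

As in BMP, the value of \(F\) at a jump is the mean of its one-sided limits. Let \(\CC_F\) be the set of real \(u\) with \(\M[F](u)<\infty\), and let \(\mathcal H_G\) be the set of \(u\in\CC_G\) such that \(\M[G](u+\ii v)\ne0\) for all \(v\in\R\). Throughout,
\[
\uo\in(-\infty,1)\cap\CC_F\cap\mathcal H_G,\qquad a:=1-\uo>0,\qquad K(v):=(1-|v|/T)_+ .
\]
The estimator of BMP is
\begin{equation}\label{est}
\widehat F(x):=\frac1{2\pi n}\sum_{k=1}^n\int_\R
\frac{x^{a-\ii v}\,X_k^{-a+\ii v}}{(a-\ii v)\,\M[G](\uo+\ii v)}\,K(v)\,dv .
\end{equation}
Thus \(\E\widehat F(x)-\widehat F(x)=(2\pi n)^{-1}\sum_k\Lambda(X_k,x)\), with the centred variables
\[
\Lambda(X_k,x):=\int_\R x^{a-\ii v}\,
\frac{\M[\Fm](\uo+\ii v)-X_k^{-a+\ii v}}{(a-\ii v)\,\M[G](\uo+\ii v)}\,K(v)\,dv .
\]

We pass to the variable \(t=\log x\) and put
\[
f(t):=e^{-at}F(e^t),\qquad \mu(dt):=e^{-at}\,dF(e^t),\qquad \nu(dt):=af(t)\,dt .
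\]
The measure \(\mu\) is finite, and its Fourier transform \(\FF[\mu](v)=\int e^{\ii vt}\mu(dt)\) equals \(m(v):=\M[F](\uo+\ii v)\). Since
\begin{equation}\label{conv}
f(t+0)=\int_{s\le t}e^{-a(t-s)}\,\mu(ds),
\end{equation}
the function \(f\) is bounded and integrable, \(f(-\infty)=0\), and \(\nu\) is the convolution of \(\mu\) with the exponential law of rate \(a\). Moreover,
\begin{equation}\label{ft}
df=\mu-\nu,\qquad \FF[f](v)=\frac{m(v)}{a-\ii v},\qquad
|\FF[df](v)|=|v\,\FF[f](v)|\le|m(v)| .
\end{equation}

The function \(K\) is the Fourier transform of the Fej\'er density
\[
w_T(t):=\frac{T}{2\pi}\Bigl(\frac{\sin(Tt/2)}{Tt/2}\Bigr)^2 .
\]
Take expectations in \eqref{est} and use \(\M[\Fm]=\M[F]\M[G]\). Fourier inversion gives \(x^{-a}\,\E\widehat F(x)=(f*w_T)(\log x)\). The weighted bias is therefore
\[
\beta:=f-f*w_T ,
\]
and, writing \(\|\cdot\|\) for the supremum norm, we have
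\begin{align}
\RR(\widehat F;\uo,x)&\le\|\beta\|+\frac{x^{-a}}{2\pi n}\Bigl|\sum_{k=1}^n\Lambda(X_k,x)\Bigr|,\label{dec1}\\
\RR^*(\widehat F;\uo,x)&\le\|\beta\|^2+\Var\bigl(x^{-a}\widehat F(x)\bigr).\label{dec2}
\end{align}

\section{Inequalities for the bias}\label{secB}

For \(c,T>0\) denote
\[
A:=\frac1T\int_{-T}^T|m(v)|\,dv,\qquad
D(x):=Tx^{-a}\int_0^{2c/T}\bigl(F(xe^r)-F(x)\bigr)\,dr .
\]
The first lemma takes the place of the Berry -- Esseen inequality of BMP.

\begin{lem}\label{lemJ}
For all \(c,T>0\) there is a point \(x_0>0\) such that
\[
\|\beta\|\le\frac A\pi+\frac{c+2}{c^2}\,D(x_0).
\]
\end{lem}
\begin{proof}See Appendix~\ref{pJ}.\end{proof}

The second lemma is needed only to make \(x_0\) independent of \(T\).

\begin{lem}\label{lemB}
There is a point \(x_0>0\), depending only on \(F\) and \(\uo\), such that
\begin{equation}\label{biasB}
\|\beta\|\le\frac{b_*}2A+\frac{\pi a\|f\|}{T}\le\frac{b_*}2A+\frac4{c^2}\,D(x_0)
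\end{equation}
for all \(c>0\) and all
\begin{equation}\label{T}
T>2c\,(1-\uo)/\log2 .
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{pB}.\end{proof}

In BMP, the number \(c=c(b)\) is tied to \(b>2/\pi\) by the equation
\begin{equation}\label{cb}
\int_{|r|\le c}\frac{\sin^2r}{\pi r^2}\,dr=\frac23\Bigl(1+\frac1{\pi b}\Bigr).
\end{equation}
This equation plays no part in our estimates. The last lemma only compares the constants.

\begin{lem}\label{lemC}
If \(b>2/\pi\) and \(c=c(b)\), then \(bc^2\ge\max\{4,\,c+2\}\). If also \(b<3/4\), then \(c>4\).
\end{lem}
\begin{proof}See Appendix~\ref{pC}.\end{proof}

\section{Main results}\label{secM}

In both theorems \(\uo\in(-\infty,1)\cap\CC_F\cap\mathcal H_G\), \(b>2/\pi\), \(c=c(b)\) solves \eqref{cb}, and \(T\) satisfies \eqref{T}.

\begin{thm}\label{thm1}
There is a point \(x_0>0\), independent of \(n\), such that for every \(x>0\) and every sample
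\begin{align}
\RR(\widehat F;\uo,x)\le{}&\frac b{2T}\int_{-T}^T|\M[F](\uo+\ii v)|\,dv\notag\\
&+bTx_0^{\uo-1}\int_0^{2c(b)/T}|F(x_0)-F(x_0e^r)|\,dr\notag\\
&+\frac{x^{\uo-1}}{2\pi n}\Bigl|\sum_{k=1}^n\Lambda(X_k,x)\Bigr| .\label{main1}
\end{align}
If \(b\ge b_*\), then \(x_0\) can be chosen to depend only on \(F\) and \(\uo\), and so not on \(T\).
\end{thm}
\begin{proof}See Appendix~\ref{p1}.\end{proof}

For the expected error no further restriction on \(b\) is needed.

\begin{thm}\label{thm2}
There is a point \(x_0>0\), depending only on \(F\) and \(\uo\), such that for every \(x>0\)
\begin{align*}
\RR^*(\widehat F;\uo,x)\le{}&\frac{3b^2}{4T^2}\Bigl(\int_{-T}^T|\M[F](\uo+\ii v)|\,dv\Bigr)^2\\
&+3b^2T^2x_0^{2(\uo-1)}\Bigl(\int_0^{2c(b)/T}|F(x_0)-F(x_0e^r)|\,dr\Bigr)^2+\frac{V_1V_2}{4\pi^2n},
\end{align*}
where
\[
V_1:=\int_{-T}^T\frac{dv}{(a^2+v^2)\,|\M[G](\uo+\ii v)|^2},\qquad
V_2:=\int_\R|\M[\Fm](2\uo-1+\ii v)|\,dv ,
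\]
and \(V_2:=\infty\) if \(2\uo-1\notin\CC_{\Fm}\).
\end{thm}
\begin{proof}See Appendix~\ref{p2}.\end{proof}

\begin{rem}
The last summand in Theorem~\ref{thm2} is one third of that in BMP. They also assume that \(F\) is continuous near \(0\) and that \(x^{\uo-1}F(x)\to0\) as \(x\to0\). We do not use the first assumption, and the second follows from \eqref{conv}.
\end{rem}

\section{Convergence rates}\label{secR}

The first inequality in \eqref{biasB} does not involve \(x_0\). It shows that \(\|\beta\|=O(1/T)\) as soon as \(m\) is integrable, so the Lipschitz condition used in Section~5 of BMP to control the second summand can be omitted. The variance in \eqref{dec2} is at most \(V_1V_2/(4\pi^2n)\) by Appendix~\ref{p2}, and \(V_1\le(\pi/a)\sup_v|\M[G](\uo+\ii v)|^{-2}\). This proves the following statement.

\begin{prop}
Suppose that \(\int_\R|\M[F](\uo+\ii v)|\,dv<\infty\), \(V_2<\infty\) and \(\inf_v|\M[G](\uo+\ii v)|>0\). If \(T\gtrsim\sqrt n\), then \(\sup_{x>0}\RR^*(\widehat F;\uo,x)=O(1/n)\).
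\end{prop}

\section{The point \(x_0\)}\label{secX}

The condition \(b\ge b_*\) in the last sentence of Theorem~\ref{thm1} cannot be weakened. The following example is not used in the proofs of the results above.

\begin{prop}\label{propX}
Let \(2/\pi<b<b_*\) and \(\uo\in(-\infty,1)\cap\mathcal H_G\). There is a continuous distribution function \(F\), smooth on \((0,\infty)\) and with \(\uo\in\CC_F\), that has the following property. For every \(x_0>0\) there are arbitrarily large \(T\), and for each of them a point \(x>0\), such that almost surely \eqref{main1} fails for all large \(n\).
\end{prop}
\begin{proof}See Appendix~\ref{pX}.\end{proof}

This \(F\) meets all the hypotheses of Theorem~4.1 of BMP. For \(b<b_*\) that theorem can be repaired in two ways. One may let \(x_0\) depend on \(T\), as in Theorem~\ref{thm1}. Alternatively, by Lemmas~\ref{lemB} and~\ref{lemC}, one may keep \(x_0\) fixed and replace \(b\) by \(b_*\) in the first summand of \eqref{main1}.

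\appendix
\section{Proofs}\label{App}

\subsection{Proof of Lemma~\ref{lemJ}}\label{pJ}

Let \(Z\) be a random variable with the Jackson density
\[
J(t):=\frac{3T}{8\pi}\Bigl(\frac{\sin(Tt/4)}{Tt/4}\Bigr)^4 .
\]
Then \(\E Z^2=12/T^2\), and \(\FF[J]\) is non-negative and vanishes outside \([-T,T]\). We write
\[
\beta(t)=\bigl(f*(J-w_T)\bigr)(t)+\E\bigl[f(t)-f(t-Z)\bigr].
\]

\textbf{1. The first summand.} We have \(0\le1-\FF[J](v)\le\min\{1,6v^2/T^2\}\le3|v|/T\), so \(|\FF[J](v)-K(v)|\le2|v|/T\) on \([-T,T]\). By Fourier inversion and \eqref{ft}, the first summand is at most \(A/\pi\) in modulus.

\textbf{2. The second summand.} Put \(D^*:=\sup_xD(x)\), which is finite because \(f\) is bounded. For every \(t\),
\[
D^*\ge T\int_0^{2c/T}\mu\bigl((t,t+r)\bigr)\,dr=\int_{s>t}\bigl(2c-T(s-t)\bigr)_+\,\mu(ds).
\]
Integrate this over \(t\in[y-2c/T,\,y+h]\). Each \(s\in[y,y+h]\) contributes \(2c^2/T\), and hence
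\[
\mu([y,y+h])\le\frac{Th+2c}{2c^2}\,D^*,\qquad y\in\R,\ h\ge0 .
\]
The measure \(\nu\) is an average of translates of \(\mu\), so it obeys the same bound. As \(df=\mu-\nu\), an increment of \(f\) over an interval of length \(h\) is the difference of two non-negative numbers obeying this bound. Therefore
\[
\E|f(t)-f(t-Z)|\le\frac{T\,\E|Z|+2c}{2c^2}\,D^*\le\frac{c+\sqrt3}{c^2}\,D^* .
\]
It remains to take \(x_0\) with \((c+2)D(x_0)\ge(c+\sqrt3)D^*\). \qed

\subsection{Proof of Lemma~\ref{lemB}}\label{pB}

Replacing \(Y\) by \(Y^{T/(2\pi)}\) and \((a,T)\) by \((2\pi a/T,\,2\pi)\) leaves \(\|\beta\|\), \(A\), \(\|f\|\) and \(a/T\) unchanged. In Steps~1 and~2 we therefore assume \(T=2\pi\), and write \(w(t):=w_{2\pi}(t)=\sin^2(\pi t)/(\pi t)^2\).

\textbf{1. Beurling's function.} Let \(H\) be the indicator of \([0,\infty)\), and
\[
B(t):=\sum_{j\ge0}w(t-j)+t\,w(t).
\]
Since \(\sum_{j\in\Z}w(t-j)=1\), for \(y>0\) we have
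\begin{align*}
(B-H)(y)&=\frac{\sin^2\pi y}{\pi^2}\Bigl(\frac1y-\sum_{j\ge1}\frac1{(y+j)^2}\Bigr),\\
(B-H)(-y)&=\frac{\sin^2\pi y}{\pi^2}\Bigl(\sum_{j\ge0}\frac1{(y+j)^2}-\frac1y\Bigr).
\end{align*}
Both expressions are non-negative, by comparison with \(\int_0^\infty(y+s)^{-2}ds=1/y\), and their sum is \(w(y)\). Thus
\begin{equation}\label{maj}
0\le B-H\le w,\qquad \int_\R(B-H)\,dt=\frac12 .
\end{equation}

Next put \(\ell:=B-H*w\). The function
\[
L_0(\xi):=(1-|\xi|)\Bigl(\frac1{1-e^{-2\pi\ii\xi}}-\frac1{2\pi\ii\xi}\Bigr)
\]
is bounded on \((-1,1)\). From \(w(t)=\int_{-1}^1(1-|\xi|)e^{2\pi\ii\xi t}d\xi\) and a geometric sum we get
\[
\sum_{j=0}^{N-1}w(t-j)-\int_0^Nw(t-s)\,ds=\int_{-1}^1L_0(\xi)\bigl(1-e^{-2\pi\ii N\xi}\bigr)e^{2\pi\ii\xi t}\,d\xi .
\]
Let \(N\to\infty\), using the Riemann -- Lebesgue lemma, and add \(t\,w(t)=\pi^{-1}\int_0^1\sin(2\pi\xi t)\,d\xi\). This gives
\begin{equation}\label{ell}
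\ell(t)=\int_{-1}^1L(\xi)e^{2\pi\ii\xi t}\,d\xi,\qquad L(\xi):=L_0(\xi)+\frac{\sgn\xi}{2\pi\ii}.
\end{equation}
Here \(L(-\xi)=\overline{L(\xi)}\), and for \(0<\xi<1\)
\begin{equation}\label{L}
L(\xi)=\frac{1-\xi}2-\frac{\ii}{2\pi}\Bigl[1-(1-\xi)\Bigl(\frac1\xi-\pi\cot\pi\xi\Bigr)\Bigr].
\end{equation}
The series \(\frac1\xi-\pi\cot\pi\xi=\frac1{1-\xi}-\frac1{1+\xi}+\frac1{2-\xi}-\cdots\) alternates and has decreasing terms. So the square bracket lies in \([0,1]\), and \(|L|\le b_*/2\).

\textbf{2. The first inequality.} As \(f(t+0)=(H*df)(t)\) and \(df=\mu-\nu\),
\[
\beta(\cdot+0)=(H-H*w)*df=\ell*df-(B-H)*\mu+(B-H)*\nu .
\]
By \eqref{ell} and \eqref{ft}, the first term on the right is at most \(b_*A/2\). By \eqref{maj}, the second is non-positive and the third is at most \(a\|f\|/2=\pi a\|f\|/T\). If \(H\), \(B\) and \(\ell\) are reflected in the origin, the left-hand side becomes \(-\beta(\cdot-0)\), and the same three bounds apply. Since \(\beta(t-0)\le\beta(t)\le\beta(t+0)\), the first inequality in \eqref{biasB} follows.

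\textbf{3. The choice of \(x_0\).} We return to the original \(F\) and \(T\). Put \(\sigma:=\pi\|f\|/6\). Since \((1+\log2)\sigma<\|f\|\), there is \(x_1>0\) with \(F(x_1-0)\ge(1+\log2)\sigma x_1^a\). The function \(F(x-0)-\sigma x^a\) is lower semicontinuous and vanishes at \(0\). It is negative for small \(x>0\), because \(f(-\infty)=0\). Hence its minimum over \([0,x_1]\) is negative and is attained at some \(x_0>0\), which depends only on \(F\) and \(a\).

Let \(0<r\le\delta:=2c/T\), so that \(ar<\log2\) by \eqref{T}. Then
\[
F(x_0e^r)-F(x_0-0)\ge\sigma x_0^a\,ar .
\]
Indeed, if \(x_0e^r\le x_1\), the left-hand side is at least \(\sigma x_0^a(e^{ar}-1)\) by minimality. Otherwise it is at least \(F(x_1-0)-\sigma x_0^a\ge\sigma x_0^a\log2\).

A possible jump at \(x_0\) is allowed for as follows. We have \(F(x_0e^r)-F(x_0)\ge F(x_0)-F(x_0-0)\) for \(r>0\), because \(F(x_0)\) is the midpoint of the jump. Using this on \((0,\delta/2)\), we obtain
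\[
\int_0^\delta\bigl(F(x_0e^r)-F(x_0)\bigr)dr\ge\int_{\delta/2}^\delta\bigl(F(x_0e^r)-F(x_0-0)\bigr)dr\ge\frac38\,\sigma x_0^a\,a\delta^2 .
\]
Thus \(D(x_0)\ge\pi a\|f\|c^2/(4T)\), which is the second inequality in \eqref{biasB}. \qed

\subsection{Proof of Lemma~\ref{lemC}}\label{pC}

Let \(I(c):=\int_0^cr^{-2}\sin^2r\,dr=\Si(2c)-c^{-1}\sin^2c\), where \(\Si\) is the sine integral. Equation \eqref{cb} reads \(1/b=3I(c)-\pi\). The function \(I(c)-c/4\) is largest at the positive root \(r_0=1.895\ldots\) of \(\sin r=r/2\), where it equals \(\Si(2r_0)-r_0/2=0.847\ldots\) Hence
\[
\frac1b\le\frac{3c}4+2.55-\pi<\frac{3c}4-\frac9{16}.
\]
The right-hand side multiplied by \(4\) is \(c^2-(c-\frac32)^2\), and multiplied by \(c+2\) it is \(c^2-\frac14(c-\frac{15}8)^2-\frac{63}{256}\). This proves the first claim. If \(b<3/4\), then \(I(c)>1.49>I(4)\approx1.431\), so \(c>4\). \qed

\subsection{Proof of Theorem~\ref{thm1}}\label{p1}

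By \eqref{dec1} it suffices to have \(\|\beta\|\le bA/2+bD(x_0)\). In view of Lemma~\ref{lemC}, this follows from Lemma~\ref{lemJ} for every \(b>2/\pi\), and from Lemma~\ref{lemB}, with its fixed point \(x_0\), for \(b\ge b_*\). \qed

\subsection{Proof of Theorem~\ref{thm2}}\label{p2}

We bound the two terms of \eqref{dec2}.

\textbf{1. The bias.} Lemma~\ref{lemB} and the Cauchy -- Schwarz inequality give
\[
\|\beta\|^2\le\bigl(b_*^2+16c^{-4}\bigr)\bigl(A^2/4+D(x_0)^2\bigr).
\]
The first factor is at most \(3b^2\), by Lemma~\ref{lemC}. Indeed, for \(b\ge3/4\) we have \(b_*^2<9/8\le2b^2\) and \(16c^{-4}\le b^2\). For \(b<3/4\) the factor is less than \(9/8+1/16<12/\pi^2<3b^2\).

\textbf{2. The variance.} By \eqref{est}, \(x^{-a}\widehat F(x)\) is the mean of the \(n\) independent variables \(X_k^{-a}g(\log(X_k/x))\), where
\[
g(s):=\frac1{2\pi}\int_\R\frac{e^{\ii vs}K(v)}{(a-\ii v)\,\M[G](\uo+\ii v)}\,dv .
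\]
The Plancherel identity gives \(\int|g|^2\le V_1/(2\pi)\). We may assume \(V_2<\infty\). The finite measure \(e^{-2as}\,d\Fm(e^s)\) then has the integrable Fourier transform \(\M[\Fm](2\uo-1+\ii v)\), so it has a density bounded by \(V_2/(2\pi)\). Therefore
\[
n\Var\bigl(x^{-a}\widehat F(x)\bigr)\le\int_\R|g(s-\log x)|^2e^{-2as}\,d\Fm(e^s)\le\frac{V_1V_2}{4\pi^2},
\]
which completes the proof. \qed

\subsection{Proof of Proposition~\ref{propX}}\label{pX}

We use \(w\), \(H\), \(B\), \(\ell\), \(L\) from Appendix~\ref{pB}. Put \(S:=H-H*w=\ell-(B-H)\), and write \(\widetilde\lambda(\xi):=\int e^{-2\pi\ii\xi s}\lambda(ds)\). All measures below are positive.

\textbf{1. One scale.} We construct a probability measure \(\lambda\) with a smooth, compactly supported density such that
\begin{equation}\label{kappa}
\kappa:=(S*\lambda)(0)-\frac b2\int_{-1}^1|\widetilde\lambda(\xi)|\,d\xi>0 .
\end{equation}
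Let \(\gamma:=(2/\pi)\arctan(1/\pi)\in(0,1)\), so that \(L(\pm0)=(b_*/2)e^{\mp\ii\pi\gamma/2}\) by \eqref{L}. For \(\theta,\varepsilon\in(0,1)\) put
\[
p(\xi):=(\theta-\ii\xi)^{-\gamma}\,(1-|\xi|/\varepsilon)_+ .
\]
Then \(p=\widetilde\rho\), where \(\rho\) is a positive multiple of the convolution of a reflected gamma density with \(\varepsilon w(\varepsilon\,\cdot)\). In particular \(0\le\rho\le\|p\|_1\). Let \(h:=1/(1+\varepsilon)\), and first let \(\lambda\) have mass \(h\rho(hj)\) at each point \(hj\), \(j\in\Z\). Poisson summation shows that \(\lambda\) is finite, that
\[
\widetilde\lambda(\xi)=\sum_{j\in\Z}p(\xi+j/h)=p(\xi)\quad\text{for }|\xi|\le1,
\]
and that \(h\sum_{j\ne0}w(hj)=1-h\). Since \((B-H)(0)=0\), formulas \eqref{maj} and \eqref{ell} give
\[
\frac{(S*\lambda)(0)}{\|p\|_1}\ge\frac1{\|p\|_1}\int_{-\varepsilon}^{\varepsilon}L(\xi)p(\xi)\,d\xi-(1-h).
\]
As \(\theta\to0\), the function \(p\) tends in \(\mathcal L^1\) to \(e^{\ii\pi\gamma\sgn(\xi)/2}|\xi|^{-\gamma}(1-|\xi|/\varepsilon)_+\), whose phase cancels that of \(L(\pm0)\). So the right-hand side tends to \(b_*/2>b/2\) when first \(\theta\to0\) and then \(\varepsilon\to0\), and \eqref{kappa} holds for suitable \(\theta\) and \(\varepsilon\).

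The function \(S\) is bounded and right-continuous. Hence \eqref{kappa} persists if we keep a sufficiently large finite set of atoms, replace each by a narrow smooth bump of the same mass just to its left, and normalise.

\textbf{2. Rescaling.} For a finite measure \(\tau\) with a density, define \(\beta_T[\tau]\) and \(A_T[\tau]\) as \(\beta\) and \(A\) were defined, starting from \eqref{conv} with \(\tau\) in place of \(\mu\). Put
\[
\Phi_T(\tau):=\|\beta_T[\tau]\|-\tfrac b2A_T[\tau],\qquad
\Psi_T(\tau):=\|\beta_T[\tau]\|+\tfrac b2A_T[\tau].
\]
These functionals are homogeneous and translation invariant, and
\[
\Phi_T(\tau+\tau')\ge\Phi_T(\tau)-\Psi_T(\tau'),\qquad \Psi_T(\tau')\le3\tau'(\R).
\]
If \(\tau'\) has a smooth, compactly supported density, then \(\Psi_T(\tau')=O(1/T)\) by \eqref{biasB}.

Let \(\lambda_T\) be the image of \(\lambda\) under \(s\mapsto2\pi s/T\), and let \(H_T(t):=H(t)e^{-2\pi at/T}\). Then \(A_T[\lambda_T]=\int_{-1}^1|\widetilde\lambda|\,d\xi\), while by dominated convergence
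\[
\beta_T[\lambda_T](0)=\bigl((H_T-H_T*w)*\lambda\bigr)(0)\to(S*\lambda)(0),\qquad T\to\infty .
\]
Thus \(\Phi_T(\lambda_T)>\kappa/2\) for all large \(T\).

\textbf{3. Infinitely many scales.} We use a gliding hump construction. Let \(\mu_j\) be the translate of \(q_j\lambda_{T_j}\) by \(-j\), where \(q_1:=1\) and the other parameters are chosen in turn. Given \(\mu_1,\dots,\mu_{j-1}\) and \(q_j\), Step~2 allows us to take \(T_j\ge j\) so large that \(\mu_j\) is supported in \([-j-1,-j+1]\) and
\[
T_j\,\Phi_{T_j}(\mu_1+\dots+\mu_j)\ge j .
\]
Then put \(q_{j+1}:=\min\{q_j/2,\,1/T_j\}\). The measure \(\mu:=\sum_j\mu_j\) is finite, is supported in \((-\infty,0]\) and has a smooth density. Since \(\sum_{i>j}q_i\le2/T_j\), we have \(T_j\Phi_{T_j}(\mu)\ge j-6\).

Multiply \(\mu\) by a constant so that \(e^{at}\mu(dt)\) is a probability measure, and take this as the law of \(\log Y\). Then \(\uo\in\CC_F\), and \(T(\|\beta\|-bA/2)\to\infty\) along \(T=T_j\). On the other hand, \(F\) is smooth on \((0,\infty)\), so \(TD(x_0)\) stays bounded for each fixed \(x_0\). Hence for \(T=T_j\) with \(j\) large there is \(x>0\) such that
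\[
|\beta(\log x)|>bA/2+bD(x_0).
\]
By the strong law of large numbers, the two sides of \eqref{main1} converge almost surely, as \(n\to\infty\), to the two sides of this inequality. \qed

\end{document}
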